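\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}

\title{The number of distinct $k$-decks of long words when $k$ and the alphabet size may grow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The $k$-deck of a word lists its subsequences of length $k$ with multiplicity.
Let $D_{q,k}(n)$ be the number of $k$-decks of words of length $n$ over $q$
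letters. For fixed $q$ and $k$, Nilforoushan and Parvaresh proved
$D_{q,k}(n)=O(n^{E_q(k)})$, where $E_q(k)+1$ is the total length of the Lyndon
words of length at most $k$, and conjectured that this order is attained.

We prove upper and lower bounds that are uniform in $q$, $k$ and $n$. There is an
absolute constant $C$ such that, with $\Lambda=k^{C\sqrt{k\log_2 q}}$,
\[
  \frac1\Lambda\cdot\frac{n}{q^{(k+1)/2}}
  \ \le\ D_{q,k}(n)^{1/E_q(k)}\ \le\
  2^{19}k^6(\log_2q)^2\cdot\frac{n}{q^{(k+1)/2}}
\]
for all $q,k\ge2$ and $n\ge\Lambda q^k$. Both error factors are $q^{o(k)}$ as
$q^k\to\infty$, and the range of $n$ is the best possible up to such a factor.
In particular, for fixed $q$ and $k\sim\alpha\log_qn$ with $0<\alpha<1$, the
exponent of $n$ is $(1-\alpha/2+o(1))E_q(k)$. The special case of fixed $q$ and
$k$ proves the conjecture.
\end{abstract}

\section{Introduction}

\subsection{The deck as a readout channel}

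Suppose that a stored word can be examined only through the statistics of its
short subsequences. This idealised readout has been studied in connection with
DNA-based storage \cite{chrisnata,np}.

\begin{definition}[$k$-deck]
For words $X$ and $u$ over an alphabet $\cA$ with $q$ letters, let $X_u$ count the
sets of positions of $X$ that spell $u$ when read from left to right. The
\emph{$k$-deck} of $X$ is $(X_u)_{u\in\cA^k}$, and $D_{q,k}(n)$ is the number of
values it takes on $\cA^n$.
\end{definition}

A code for this readout can use one word from each deck, so a block of length $n$
carries $\log_qD_{q,k}(n)$ symbols. Let $L_q(j)$ be the number of Lyndon words of
length $j$. Nilforoushan and Parvaresh \cite[Thm.~5.1]{np} proved that
\begin{equation}\label{eq:np}
  D_{q,k}(n)=O\bigl(n^{E_q(k)}\bigr),\qquad E_q(k)=\sum_{j=1}^kjL_q(j)-1,
\end{equation}
for fixed $q$ and $k$. With these parameters fixed, a block therefore carries only
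$O(\log n)$ symbols. To store more, one must let $k$ or $q$ grow with $n$. We show
that \eqref{eq:np} then overstates the exponent as soon as $q^k$ is a power of $n$,
and we find the correction whenever $q^k\le n^{1-\epsilon}$ for a fixed
$\epsilon>0$.

\subsection{The range of a parameter: the idea}\label{sec:idea}

The proof of \eqref{eq:np} finds $L_q(j)$ free parameters at length $j$ and allows
about $n^j$ values for each. When there are many parameters, they compete for the
$n$ positions of the word and cannot all vary that much at once.

Consider $k=2$ and large $q$. Moving a run of $x$ letters $a$ across a run of $y$
letters $b$ changes $X_{ab}$ by $xy$. If each pair of letters gets its own segment,
as in \cite[Sec.~6]{np}, the runs have length about $n/q^2$ and the change is about
$n^2/q^4$. It is better to make one segment for each letter $b$. A single run of
$b$, of length about $n/q$, can then be crossed by runs of all the other letters,
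each of length about $n/q^2$. The change is now about $n^2/q^3$.

For general $k$, the same sharing suggests a tree with $q^i$ runs of length $n/q^i$
at depth $i$, and hence a range of
\[
  \frac nq\cdot\frac n{q^2}\cdots\frac n{q^k}=\Bigl(\frac{n}{q^{(k+1)/2}}\Bigr)^{k}
\]
for each parameter of length $k$. This is only a heuristic. To justify it we must
show that no other arrangement does much better. We must also carry out the
construction without losing a constant factor in length at each of the $k$ levels,
since for fixed $q$ such a loss would change the constant $1/2$.

\subsection{Prior work}

Following Rigo and Salimov \cite{rigo}, Chrisnata et al.\ \cite{chrisnata} proved
$D_{2,k}(n)=O(n^{(k-1)2^{k-1}+1})$ and $D_{2,k}(n)=\Omega(n^k)$ for fixed $k$.
Lejeune, Rigo and Rosenfeld \cite{lejeune} obtained $D_{q,2}(n)=\Theta(n^{q^2-1})$
for fixed $q$, and related $2$-decks to the free nilpotent group of class two.
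Besides \eqref{eq:np}, the paper \cite{np} proves $D_{2,3}(n)=\Theta(n^9)$. Its
Conjecture~8.1 asserts that \eqref{eq:np} is tight for all fixed $q$ and $k$.

The number $E_q(k)+1$ is the growth degree of the free nilpotent group of rank $q$
and class $k$, by the formula of Bass \cite{bass} and Guivarc'h \cite{guivarch}.
That formula concerns a fixed group and allows inverse letters, which a stored word
does not have. We take from its proof the device of spreading a large multiplier
over the entries of a commutator.

Three further ideas come from elsewhere. Substituting pairs of words into a short
template found by pigeonhole is the method of Dud\'ik and Schulman \cite{dudik} for
producing words with equal decks, recently extended in \cite{angal}.
Lemma~\ref{lem:bracket} is a variant that also prescribes the first difference
between the decks. Lemma~\ref{lem:ruzsa} is an instance of Ruzsa's triangle
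inequality (see \cite{tao}). Finally, the upper bound follows a principle of rough
path theory \cite{lyons}: low-order data on short intervals control high-order data
on long ones.

\subsection{Contributions}

Logarithms without a subscript are to base two.

\begin{itemize}
\item[(C1)] For all $q,k\ge2$ and $n\ge q^k$ (Theorem~\ref{thm:upper}),
\[
  D_{q,k}(n)\le\Bigl(2^{19}k^6(\log q)^2\,\frac{n}{q^{(k+1)/2}}\Bigr)^{E_q(k)} .
\]
\item[(C2)] For an absolute constant $C$ and $\Lambda=k^{C\sqrt{k\log q}}$, and for
all $q,k\ge2$ and $n\ge\Lambda q^k$ (Theorem~\ref{thm:lower}),
\[
  D_{q,k}(n)\ge\Bigl(\frac1\Lambda\cdot\frac{n}{q^{(k+1)/2}}\Bigr)^{E_q(k)} .
\]
\item[(C3)] Consequently, if $q,k\ge2$, $q^k\to\infty$ and $n\ge q^{(1+\epsilon)k}$
for a fixed $\epsilon>0$, then (Corollary~\ref{cor:capacity})
\[
  \log_qD_{q,k}(n)=E_q(k)\Bigl(\log_qn-(1+o(1))\frac{k+1}2\Bigr).
\]
This covers growing $k$ over a fixed alphabet, fixed $k$ over a growing alphabet,
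and everything between.
\item[(C4)] For all fixed $q\ge2$ and $k\ge1$ we have
$D_{q,k}(n)=\Theta(n^{E_q(k)})$, as conjectured in \cite{np}
(Corollary~\ref{cor:conj}).
\end{itemize}

\subsection{Organization}

Section~\ref{sec:prelim} collects the standard facts we need, and
Section~\ref{sec:upper} proves the upper bound. The lower bound occupies the next
three sections. Section~\ref{sec:bracket} builds pairs of words whose decks differ
by a given Lie bracket, Section~\ref{sec:chains} lets many brackets share their
letters, and Section~\ref{sec:lower} passes from differences of decks to decks.

\section{Preliminaries}\label{sec:prelim}

Let $\cA=\{a_1<\dots<a_q\}$, and write $a=a_1$ and $E=E_q(k)$. We assume $q,k\ge2$.
From here on, \emph{constants implied by $O(\cdot)$ are absolute}.

We work with power series in the noncommuting variables $\cA$. Let $I^j$ be the
ideal of series with no terms of degree below $j$. The Magnus expansion of
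$X=x_1\cdots x_n$ is
\[
  \Phi(X)=(1+x_1)\cdots(1+x_n)=\sum_uX_u\,u .
\]
It is an invertible series, and $\Phi(XY)=\Phi(X)\Phi(Y)$. Put
\[
  \cD(n)=\{\Phi(X)\bmod I^{k+1}:X\in\cA^n\}.
\]
For $|u|=j\le k\le n$, double counting gives
$\sum_{|v|=k}v_uX_v=\binom{n-j}{k-j}X_u$. So the $k$-deck determines the shorter
decks, and $|\cD(n)|=D_{q,k}(n)$ for $n\ge k$. Multiplication by $\Phi(a)$ is
injective, so this number is nondecreasing in $n$.

A nonempty word is \emph{Lyndon} if it is lexicographically smaller than each of its
nonempty proper suffixes. Write $[f,g]=fg-gf$, and let $\mathfrak L_j$ be the
$\QQ$-span of the \emph{Lie monomials} of degree $j$, that is, of the iterated
brackets of $j$ letters. We use the following classical facts
\cite[Ch.~5]{lothaire}, \cite{reutenauer}.

\begin{itemize}
\item[(F1)] A Lyndon word $\ell$ with $|\ell|\ge2$ does not end in $a$. If
$\ell=\ell'\ell''$, where $\ell''$ is the smallest nonempty proper suffix, then
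$\ell'$ and $\ell''$ are Lyndon. This is the \emph{standard factorization}.
\item[(F2)] Put $P_x=x$ for letters and $P_\ell=[P_{\ell'},P_{\ell''}]$. The $P_\ell$
with $|\ell|=j$ form a basis of $\mathfrak L_j$.
\item[(F3)] By the Jacobi identity, any iterated bracket of $f_1,\dots,f_d$ is a
linear combination of the brackets
$[\cdots[[f_{\sigma(1)},f_{\sigma(2)}],f_{\sigma(3)}],\dots,f_{\sigma(d)}]$, where
$\sigma$ runs over permutations.
\end{itemize}

Since $jL_q(j)$ counts the primitive words of length $j$, it is at least
$q^j-\sum_{i\mid j,\,i<j}q^i$. Hence
\begin{equation}\label{eq:L}
  q^j/2\le jL_q(j)\le q^j,\qquad E\ge q^k/2 .
\end{equation}

\begin{lemma}[{\cite[Prop.~4.7]{np}, summed over contents}]\label{lem:dof}
Let $j\ge2$. Among the words of length $n$ with prescribed $X_u$ for all $|u|<j$, the
vector $(X_u)_{|u|=j}$ stays in an affine subspace of dimension $L_q(j)$.
\end{lemma}

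For $j=1$ the corresponding dimension is $q-1$, because the letter counts sum to $n$.

\section{The Upper Bound}\label{sec:upper}

\subsection{Weighted norms}

For a polynomial $f=\sum_uf_uu$ and $R>0$, put $\|f\|_R=\sum_u|f_u|R^{-|u|}$. This
norm is submultiplicative, and
\[
  \|\Phi(X)\|_R=(1+1/R)^{|X|}\le3\qquad\text{if }|X|\le R .
\]

\begin{lemma}\label{lem:norms}
\begin{enumerate}
\item[(i)] Let $X=X^{(1)}\cdots X^{(b)}$ and $Y=Y^{(1)}\cdots Y^{(b)}$, with
$|X^{(i)}|=|Y^{(i)}|$ for all $i$ and $|X|\le R$. Then
$\|\Phi(X)-\Phi(Y)\|_R\le3\sum_i\|\Phi(X^{(i)})-\Phi(Y^{(i)})\|_R$.
\item[(ii)] If the part of $f$ of degree at most $h$ has $R$-norm at most $\eta$,
then $\|f\|_{qR}\le\eta+q^{-h-1}\|f\|_R$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), replace the factors one at a time. At each step the norms of the unchanged
factors have product at most $(1+1/R)^{|X|}\le3$. For (ii), passing from $R$ to $qR$
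multiplies the contribution of degree $j$ by $q^{-j}$.
\end{proof}

\subsection{Sketches}

\textbf{Idea.} For each $s$, cut the word into somewhat fewer than $q^s$ blocks and
record approximately the decks of order at most $k-s$ of every block. The whole
record takes only $O(q^k)$ bits. If two words have the same record,
Lemma~\ref{lem:norms}(ii) makes their difference shrink each time we pass to longer
blocks.

\begin{proposition}\label{prop:sketch}
Let $n\ge q^k$, $\theta=k^3\log q$ and $Z=144\,\theta^2nq^{-(k+1)/2}$. The set
$\cA^n$ can be partitioned into at most $2^{8E}$ classes such that any $X,Y$ in the
same class satisfy
\[
  \sum_{|u|=j}|X_u-Y_u|\le(qZ)^j\qquad(1\le j\le k).
\]
\end{proposition}

\begin{proof}
Let $t\ge1$ be the least integer with $q^t\ge\theta$. If $t\ge k$, then
$q^{k-1}<\theta$, so $qZ\ge2n$ and one class suffices. Assume $t\le k-1$.

\emph{Step 1: the blocks.} For $t\le s\le k-1$ put
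$b_s=q^{s-t}\lfloor q^t/\theta\rfloor$, so that
$q^s/(2\theta)\le b_s\le q^s/\theta\le n$. Cutting after the positions
$\lfloor in/b_s\rfloor$ divides $\{1,\dots,n\}$ into $b_s$ \emph{blocks of scale
$s$}. The only block of scale $t-1$ is the whole interval. These partitions are
nested. For $t-1\le s\le k-1$, each block of scale $s$ has length at most
\[
  R_s=4\theta nq^{-s} .
\]
Indeed, the length is at most $2n/b_s$ if $s\ge t$, and $n\le R_{t-1}$ because
$q^{t-1}<\theta$.

\emph{Step 2: the sketch.} Put $\eta=q^{-k^2}$. The real polynomials of degree at
most $k-s$ form a space of dimension at most $2q^{k-s}$. By the usual volume bound,
its ball of radius $3$ in the $R_s$-norm can be partitioned into at most
$(13/\eta)^{2q^{k-s}}$ cells of diameter at most $\eta$. Write $X[B]$ for the factor
of $X$ on a block $B$. The \emph{sketch} of $X$ records, for each $t\le s\le k-1$
and each block $B$ of scale $s$, the cell containing the part of $\Phi(X[B])$ of
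degree at most $k-s$. Since $13/\eta\le q^{2k^2}$, the number of sketches is at most
\[
  \bigl(q^{2k^2}\bigr)^{2kq^k/\theta}=2^{4q^k}\le2^{8E}.
\]

\emph{Step 3: from short blocks to long ones.} Let $X$ and $Y$ have the same sketch,
and put
\[
  \delta_s=\sum_{B\text{ of scale }s}\|\Phi(X[B])-\Phi(Y[B])\|_{R_s}.
\]
Then $\delta_{k-1}\le6q^{k-1}$. As $R_{s-1}=qR_s$, Lemma~\ref{lem:norms} gives
\[
  \delta_{s-1}\le3\bigl(b_s\eta+q^{-(k-s+1)}\delta_s\bigr)\qquad(t\le s\le k-1).
\]
Using $b_s\eta\le q^{k-\binom{k+1}2}$, downward induction yields
\[
  \delta_s\le6^{k-s}q^{k-\binom{k-s+1}2}\qquad(t-1\le s\le k-1).
\]
Now $\binom{k-t+2}2\ge\binom{k+1}2-(t-1)k$ and $q^{t-1}<\theta$, so
$\delta_{t-1}\le\gamma^k$ with $\gamma=6\theta q^{-(k-1)/2}$. We also have
$\delta_{t-1}\le6$. Using the first bound if $\gamma\le1$ and the second otherwise,
we get $\delta_{t-1}\le6\gamma^j$ for $1\le j\le k$. Therefore
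\[
  \sum_{|u|=j}|X_u-Y_u|\le R_{t-1}^j\delta_{t-1}\le6(4\theta n\gamma)^j\le(qZ)^j .
  \qedhere
\]
\end{proof}

\subsection{The bound}

\begin{theorem}\label{thm:upper}
For all $q,k\ge2$ and $n\ge q^k$,
\[
  D_{q,k}(n)\le\Bigl(2^{19}k^6(\log q)^2\,\frac{n}{q^{(k+1)/2}}\Bigr)^{E_q(k)} .
\]
\end{theorem}

\begin{proof}
An $\ell^1$-ball of radius $\rho$ in dimension $L$ contains at most
\[
  (2\rho+L)^L/L!\le\bigl(e(2\rho/L+1)\bigr)^L
\]
integer points, since the unit cubes centred at them lie in a ball of radius
$\rho+L/2$.

Fix a class of Proposition~\ref{prop:sketch}, and choose the vectors
$(X_u)_{|u|=j}$ in the order $j=1,\dots,k$. By Lemma~\ref{lem:dof}, the $j$th vector
lies in an affine subspace of dimension $L$, where $L=L_q(j)$ for $j\ge2$ and $L=q-1$
for $j=1$. In both cases $L\ge q^j/(2j)$. Some $L$ coordinates determine a point of
this subspace, and they form an integer point of an $\ell^1$-ball of radius $(qZ)^j$.
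As $Z\ge1$, the number of choices is at most
\[
  \bigl(e(4jZ^j+1)\bigr)^L\le(14Z)^{jL}.
\]
The exponents $jL$ sum to $E$. Hence $D_{q,k}(n)\le(2^8\cdot14Z)^E$, and
$2^8\cdot14\cdot144<2^{19}$.
\end{proof}

\section{A Bracket Rule for Pairs of Words}\label{sec:bracket}

\subsection{The cost of a difference}

\begin{definition}[Cost]
Let $z$ be a homogeneous polynomial of degree $j\ge1$. A pair of words $(U,V)$
\emph{realises} $z$ if $\Phi(U)-\Phi(V)\equiv z\pmod{I^{j+1}}$, or equivalently
\[
  \Phi(U)\Phi(V)^{-1}\equiv1+z\pmod{I^{j+1}} .
\]
The \emph{cost} $\kappa(z)$ is the least value of $\max(|U|,|V|)$ over such pairs,
and is infinite if there are none.
\end{definition}

If $j\ge2$, the two words have the same letter counts, so $|U|=|V|$. Clearly
$\kappa(0)=0$ and $\kappa(-z)=\kappa(z)$. If $(U,V)$ and $(U',V')$ realise $z$ and
$z'$ of the same degree, then $(UU',VV')$ realises $z+z'$. Thus
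\begin{equation}\label{eq:subadd}
  \kappa(z+z')\le\kappa(z)+\kappa(z').
\end{equation}

\begin{example}\label{ex:bracket}
Let $b\ne a$ be a letter. The words $u=ab$ and $v=ba$ realise $[a,b]$. The words
\[
  U=u\,v\,v\,a\,u=abbabaaab,\qquad V=v\,u\,u\,a\,v=baabababa
\]
realise $[a,[a,b]]=aab-2aba+baa$. For instance, $U_{ab}=V_{ab}=9$ and
$U_{abb}=V_{abb}=7$, while $U_{aab}=11$ and $V_{aab}=10$. The pattern $+,-,-,+$
cancels the effect of exchanging $u$ and $v$, except for the contribution of the
extra letter $a$.
\end{example}

\subsection{The bracket rule}

In general we need a short sign pattern that cancels polynomials of higher degree.
The classical pigeonhole argument for the Prouhet--Tarry--Escott problem supplies one.

\begin{lemma}\label{lem:pte}
For each $i\ge1$ there are $M\le16i^3$ and $\sigma_1,\dots,\sigma_M\in\{-1,0,1\}$
with $\sigma_M=1$ such that $\sum_t\sigma_tf(t)=0$ for all polynomials $f$ of degree
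at most $i$.
\end{lemma}

\begin{proof}
Put $M_0=16i^3$. For $T\subseteq\{1,\dots,M_0\}$, the vector
$(\sum_{t\in T}t^h)_{0\le h\le i}$ takes at most
\[
  (M_0+1)^{(i+1)(i+2)/2}\le(M_0+1)^{3i^2}<2^{M_0}
\]
values. Subtract the indicator vectors of two sets with the same value, delete
trailing zeros, and change the sign if necessary.
\end{proof}

\begin{lemma}[Bracket rule]\label{lem:bracket}
If $\xi$ and $\zeta$ are homogeneous of degrees $i$ and $j$, then
\[
  \kappa([\xi,\zeta])\le16\min(i,j)^3\bigl(\kappa(\xi)+\kappa(\zeta)\bigr).
\]
\end{lemma}

\begin{proof}
We may assume that $i\le j$ and that both costs are finite. Let $(x,y)$ and $(u,v)$
be cheapest pairs realising $\xi$ and $\zeta$, and take $\sigma_1,\dots,\sigma_M$
from Lemma~\ref{lem:pte}. Put $w_t=y$ for $t<M$ and $w_M=x$, and let
\[
  W=w_1v\,w_2v\cdots w_Mv .
\]
Form $U$ from $W$ by changing the $t$th displayed $v$ to $u$ whenever $\sigma_t=1$.
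Form $V$ in the same way using $\sigma_t=-1$. Both words have length at most
$M(\kappa(\xi)+\kappa(\zeta))$. We show that they realise $[\xi,\zeta]$. Congruences
below are modulo $I^{i+j+1}$.

\emph{Step 1: only linear terms remain.} Write $\Phi(u)=(1+\tau)\Phi(v)$, so that
$\tau\in\zeta+I^{j+1}$. Put $g_t=\Phi(w_1v\cdots w_{t-1}v\,w_t)$ and
$\tau_t=g_t\tau g_t^{-1}\in\zeta+I^{j+1}$. With products in increasing order of $t$,
\[
  \Phi(U)\Phi(W)^{-1}=\prod_{\sigma_t=1}(1+\tau_t),\qquad
  \Phi(V)\Phi(W)^{-1}=\prod_{\sigma_t=-1}(1+\tau_t).
\]
The two products have the same number $m$ of factors, since $\sum_t\sigma_t=0$. In
each, the terms involving at least two of the $\tau_t$ sum to $\binom m2\zeta^2$
modulo $I^{2j+1}\subseteq I^{i+j+1}$. Hence
\[
  \bigl(\Phi(U)-\Phi(V)\bigr)\Phi(W)^{-1}\equiv\sum_t\sigma_t\tau_t .
\]

\emph{Step 2: the periodic part cancels.} Let $T$ be the operator
$f\mapsto\Phi(yv)f\Phi(yv)^{-1}$, and put $\tau'=\Phi(y)\tau\Phi(y)^{-1}$. For $t<M$
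we have $\tau_t=T^{t-1}\tau'$. The operator $T-1$ maps $I^h$ into $I^{h+1}$, so
\[
  T^{t-1}\tau'\equiv\sum_{h=0}^i\binom{t-1}h(T-1)^h\tau' .
\]
The right side is a polynomial in $t$ of degree at most $i$. Therefore
$\sum_{t=1}^M\sigma_tT^{t-1}\tau'\equiv0$.

\emph{Step 3: the last slot gives the bracket.} Since $(x,y)$ realises $\xi$, we have
$g_M=(1+\xi')\Phi(yv)^{M-1}\Phi(y)$ for some $\xi'\in\xi+I^{i+1}$. So
\[
  \tau_M=(1+\xi')\bigl(T^{M-1}\tau'\bigr)(1+\xi')^{-1}\equiv T^{M-1}\tau'+[\xi,\zeta].
\]
Thus $\sum_t\sigma_t\tau_t\equiv[\xi,\zeta]$. Multiplying by $\Phi(W)\in1+I$ gives
$\Phi(U)-\Phi(V)\equiv[\xi,\zeta]$.
\end{proof}

\begin{corollary}[A single monomial]\label{cor:monomial}
Let $P$ be a Lie monomial of degree $j$, let $\lambda\ge1$, and let $m$ be an integer
with $0\le m\le\lambda^j$. Then $\kappa(mP)\le64^j\lambda$.
\end{corollary}

\begin{proof}
First let $m$ be a product of $j$ integers in $[0,t]$. We claim that
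$\kappa(mP)\le32^{j-1}t$. For a letter $x$, the word $x^m$ and the empty word realise
$mx$. If $P$ is a bracket of monomials of degrees $i\le j-i$, distribute the factors
of $m$ between them. Induction and Lemma~\ref{lem:bracket} give the bound
$32i^3\cdot32^{j-i-1}t$, and $i^3\le32^{i-1}$. This proves the claim.

In general take $t=\lfloor\lambda\rfloor+1\le2\lambda$. The base-$t$ expansion of
$m<t^j$ writes it as a sum of $j$ such products. By \eqref{eq:subadd},
$\kappa(mP)\le2j\,32^{j-1}\lambda\le64^j\lambda$.
\end{proof}

\section{Lyndon Words and Shared Brackets}\label{sec:chains}

\textbf{Idea.} Every use of the bracket rule multiplies the length. Attaching letters
one at a time would lose a factor exponential in $k$. Attaching a whole Lyndon
bracket of degree at most $r$ loses only a power of $r$. We therefore build the tree
of Section~\ref{sec:idea} from pieces of moderate degree, and then show that a few
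such pieces suffice for almost every direction in $\mathfrak L_j$.

\subsection{Chains}

\begin{definition}[Chain]
An \emph{$r$-chain} with $d$ terms is a sequence $c=(\ell_1,\dots,\ell_d)$ of Lyndon
words, each of length at most $r$. Its \emph{degree} is $\sum_i|\ell_i|$, and
\[
  Q_c=[\cdots[[P_{\ell_1},P_{\ell_2}],P_{\ell_3}],\dots,P_{\ell_d}] .
\]
\end{definition}

Fix $r\ge1$. For $\lambda\ge1$ put
\[
  H_j(\lambda)=\lambda^jq^{j\max(j-r,0)/2},\qquad K_d=(48r^4)^{d-1}64^r .
\]
For $1\le i\le\min(r,j-1)$ we have
\begin{equation}\label{eq:H}
  H_j(\lambda)\le H_{j-i}(\lambda)\,(\lambda q^{j-i})^i .
\end{equation}
This is immediate for $j\le r$. For $j>r$ it follows from the identity
$(j-i)(j-i-r)+2i(j-i)=j(j-r)+i(r-i)$.

\begin{lemma}[Sharing]\label{lem:share}
Let $\cS$ be a set of $r$-chains of degree $j$ with exactly $d$ terms. Let
$\lambda\ge1$, and let $m$ be a power of two with $1\le m\le H_j(\lambda)$. Then
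\[
  \kappa\Bigl(m\sum_{c\in\cS}Q_c\Bigr)\le K_d\,\lambda q^j .
\]
\end{lemma}

\begin{proof}
We may assume $\cS\ne\emptyset$, and use induction on $d$. If $d=1$, then $j\le r$,
$m\le\lambda^j$ and $|\cS|\le q^j$, so Corollary~\ref{cor:monomial} gives the bound.

Let $d\ge2$. For each $i\le\min(r,j-1)$ write $m=m_i'm_i''$, where $m_i'$ is the
largest power of two not exceeding $\min(m,H_{j-i}(\lambda))$. Either $m_i''=1$ or
$m_i''\le2m/H_{j-i}(\lambda)$. In both cases \eqref{eq:H} gives
$m_i''\le(2\lambda q^{j-i})^i$.

Let $\cS_\ell$ consist of the chains of $\cS$ that end in $\ell$, with that last term
removed. Then
\[
  m\sum_{c\in\cS}Q_c
  =\sum_i\ \sum_{|\ell|=i}\Bigl[\,m_i'\sum_{c\in\cS_\ell}Q_c,\ m_i''P_\ell\Bigr].
\]
The left entry of each bracket costs at most $K_{d-1}\lambda q^{j-i}$, by induction.
The right entry costs at most $2\cdot64^r\lambda q^{j-i}\le2K_{d-1}\lambda q^{j-i}$,
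by Corollary~\ref{cor:monomial}. There are at most $r$ values of $i$, and at most
$q^i$ words $\ell$ for each. By Lemma~\ref{lem:bracket} and \eqref{eq:subadd}, the
total cost is at most $r\cdot16r^3\cdot3K_{d-1}\lambda q^j=K_d\lambda q^j$.
\end{proof}

\begin{corollary}[Independent coefficients]\label{cor:box}
Let $\cS$ be a set of $r$-chains of degree $j$ with at most $d$ terms, and let
$\lambda\ge1$. For all integers $m_c\in[0,H_j(\lambda)]$,
\[
  \kappa\Bigl(\sum_{c\in\cS}m_cQ_c\Bigr)\le8j^2(\log q)\,K_d\,\lambda q^j .
\]
\end{corollary}

\begin{proof}
Expand the $m_c$ in binary. For each digit position $h$ with $2^h\le H_j(\lambda)$,
and each number of terms, apply Lemma~\ref{lem:share} to the chains whose $h$th digit
is one, with $m=2^h$ and with
\[
  \lambda_h=\max\bigl(1,(2^h/H_j(1))^{1/j}\bigr)\le\lambda
\]
in place of $\lambda$. At most $1+\frac12j^2\log q$ of the $\lambda_h$ equal $1$. The
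others form a geometric progression with sum at most
$\lambda/(1-2^{-1/j})\le2j\lambda$. Hence $\sum_h\lambda_h\le4j^2\lambda\log q$.
Finally, $K_1+\dots+K_d\le2K_d$.
\end{proof}

\subsection{Almost every direction comes from short chains}

For the rest of the paper put
\[
  \omega=\sqrt{k\log q}\,\log k .
\]

\begin{proposition}\label{prop:span}
There are integers $r,d\ge1$, depending on $q$ and $k$, with
\begin{equation}\label{eq:rd}
  (r-1)\log q+d\log(2r)=O(\omega)
\end{equation}
and the following property. For each $j\le k$, all but $O\bigl(q^j/(k^2\log q)\bigr)$
of the $P_\ell$ with $|\ell|=j$ lie in the span of the $Q_c$, where $c$ runs over the
$r$-chains of degree $j$ with at most $d$ terms.
\end{proposition}

\begin{proof}
If $\log q\ge k$, take $r=1$ and $d=k\le\omega$. By (F3) there are no exceptions.
Assume from now on that $\log q<k$, and put $p=\sqrt{(\log q)/k}<1$.

\emph{Step 1: markers.} Let $s\ge0$ be the largest integer with $q^s\le1/p$, and put
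$h=\lceil pq^{s+1}\rceil$. Then
\[
  2\le h\le q,\qquad p\le hq^{-s-1}\le2p,\qquad s\log q\le\log k .
\]
Call the words $a^sa_1,\dots,a^sa_h$ \emph{markers}. Occurrences of markers will
always mean occurrences as contiguous factors. Set
\[
  r=s+\lceil8p^{-1}\ln k\rceil,\qquad d=\lfloor12pk\rfloor+1 .
\]
Since $pk=p^{-1}\log q=\sqrt{k\log q}$ and $\log(2r)=O(\log k)$, condition
\eqref{eq:rd} holds. Call a word \emph{good} if each of its factors of length $r$
contains a marker, and it has at most $d-1$ occurrences of markers in all.

\emph{Step 2: most words are good.} Let $f(m)$ be the probability that a uniformly
random word of length $m$ contains none of $a^sa_2,\dots,a^sa_h$. None of these words
ends in $a$, so appending $a^s$ to a word that avoids them gives another such word.
Hence, for $m>s$,
\[
  f(m)\le f(m-1)-(h-1)q^{-s-1}f(m-s-1)\le(1-p/2)f(m-1).
\]
It follows that $f(r)\le e^{-p(r-s)/2}\le k^{-4}$. A random word of length $j\le k$
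therefore fails the first condition with probability at most $k^{-3}$.

For the second condition, group the windows of length $s+1$ by their starting
position modulo $s+1$. Each group consists of $N\le k/(s+1)$ disjoint windows. With
$m=\lceil12pk/(s+1)\rceil$, the probability that a given group contains at least $m$
markers is at most
\[
  \binom Nm(2p)^m\le(2epN/m)^m\le2^{-m}.
\]
If no group does, there are at most $(s+1)(m-1)\le12pk$ occurrences. As $s\le\log k$
and $m\ge12\sqrt k/(1+\log k)$, we have $(s+1)2^{-m}=O(k^{-3})$. So the number of
words of length $j$ that are not good is $O(q^j/k^3)=O(q^j/(k^2\log q))$.

\emph{Step 3: good Lyndon words split into few pieces.} Let $\ell$ be a good Lyndon
word. Starting from $\ell$, apply the standard factorization to any piece longer than
$r$, until none is left. We claim that every cut is made at the start of a marker.

Let $w$ be a piece with $|w|>r$, and let $v$ be its smallest nonempty proper suffix.
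The last $r$ letters of $w$ contain a marker, so $v$ is no larger than some word
beginning with $a^sa_i$, where $i\le h$. By (F1), $v$ contains a letter other than
$a$. No such letter can lie in its first $s$ positions. Hence $v$ begins with $a^s$
followed by a letter at most $a_i$, which proves the claim.

Different cuts are at different positions, so there are at most $d$ final pieces
$\ell_1,\ell_2,\dots$. By (F2), $P_\ell$ is an iterated bracket of the $P_{\ell_i}$.
By (F3) it lies in the required span.
\end{proof}

\subsection{Counting cheap differences}

\begin{proposition}\label{prop:level}
There is a positive integer $\Lambda_1=2^{O(\omega)}$ such that, for
$N\ge\Lambda_1q^k$ and $2\le j\le k$,
\[
  \#\{z\in\mathfrak L_j:\kappa(z)\le N\}\ge
  \Bigl(\frac{N}{\Lambda_1q^{(k+1)/2}}\Bigr)^{jL_q(j)} .
\]
\end{proposition}

\begin{proof}
Take $r,d$ from Proposition~\ref{prop:span}. Then $\mathfrak L_j$ has a basis
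consisting of brackets $Q_c$ of $r$-chains with at most $d$ terms, together with
$b=O(q^j/(k^2\log q))$ brackets $P_\ell$. Put
\[
  G=8k^2(\log q)K_d,\qquad G'=2Gq^{(r-1)/2},\qquad F=\frac{N}{G'q^{(k+1)/2}} .
\]
By \eqref{eq:rd}, $G'=2^{O(\omega)}$. Assume $N\ge G'q^k$.

Let $\lambda=N/(2Gq^j)\ge1$. Give each $Q_c$ in the basis any integer coefficient in
$[0,H_j(\lambda)]$. By Corollary~\ref{cor:box} the sum costs at most $N/2$. The
number of choices for each coefficient is at least
\[
  H_j(\lambda)\ge\bigl(\lambda q^{(j-r)/2}\bigr)^j
  =\Bigl(\frac{N}{2Gq^{(j+r)/2}}\Bigr)^j\ge F^j .
\]

Let $\mu=N/(2(64q)^j)$. Give each $P_\ell$ in the basis any integer coefficient in
$[0,\mu^j]$. If $\mu<1$, all these coefficients are zero. Otherwise
Corollary~\ref{cor:monomial} bounds the cost of their sum by $q^j64^j\mu=N/2$. In
either case the number of choices for each coefficient is at least
$\mu^j\ge F^jq^{-7k^2}$.

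Different coefficients give different elements, so we obtain at least
$F^{jL_q(j)}q^{-7k^2b}$ elements of cost at most $N$. By \eqref{eq:L},
$q^{7k^2b}=2^{O(q^j)}=2^{O(jL_q(j))}$. It suffices to take for $\Lambda_1$ a large
absolute multiple of $\lceil G'\rceil$.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

\subsection{From pairs of words to words}

\textbf{Idea.} Both words of a pair depend on the difference being realised, so the
construction counts quotients of decks. The obvious inequality
$|\cD(n)\cD(n)^{-1}|\le|\cD(n)|^2$ would lose half of the exponent. Ruzsa's inequality
shows that the loss is halved each time the length is doubled.

\begin{lemma}[Many quotients]\label{lem:quot}
Put $\Lambda_2=2k\Lambda_1$. For $n\ge\Lambda_2q^k$,
\[
  |\cD(n)\cD(n)^{-1}|\ge\Bigl(\frac{n}{\Lambda_2q^{(k+1)/2}}\Bigr)^E .
\]
\end{lemma}

\begin{proof}
Let $N=\lfloor n/k\rfloor\ge n/(2k)$. For $2\le j\le k$, fix a cheapest pair
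$(U_j,V_j)$ for each $z_j\in\mathfrak L_j$ of cost at most $N$. For $j=1$, let
$V_1=a^N$ and let $U_1$ be any nondecreasing word of length $N$. These pairs realise
$\binom{N+q-1}{q-1}\ge(N/q)^{q-1}$ different elements $z_1$. In all cases
$|U_j|=|V_j|\le N$.

Given $(z_1,\dots,z_k)$, pad $U_1\cdots U_k$ and $V_1\cdots V_k$ on the right with the
same power of $a$, to get words $U,V$ of length $n$. For each $j$,
\[
  \Phi(U)\Phi(V)^{-1}\equiv\Phi(U_1\cdots U_{j-1})\Phi(V_1\cdots V_{j-1})^{-1}+z_j
  \pmod{I^{j+1}} .
\]
So $z_1,\dots,z_k$ can be recovered in turn from the quotient modulo $I^{k+1}$.
Multiplying the numbers of choices, with Proposition~\ref{prop:level} for $j\ge2$,
gives the result.
\end{proof}

\begin{lemma}[Ruzsa's inequality]\label{lem:ruzsa}
$|\cD(2n)|^2\ge|\cD(n)|\cdot|\cD(n)\cD(n)^{-1}|$.
\end{lemma}

\begin{proof}
For each $g\in\cD(n)\cD(n)^{-1}$ fix $u_g,v_g\in\cD(n)$ with $g=u_gv_g^{-1}$. For
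$h\in\cD(n)$, send $(g,h)$ to $(u_gh,v_gh)\in\cD(2n)\times\cD(2n)$. The image
determines $g=(u_gh)(v_gh)^{-1}$, and then $h$. So the map is injective.
\end{proof}

\subsection{The bound}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. For all $q,k\ge2$,
with $\Lambda=k^{C\sqrt{k\log q}}$, and all $n\ge\Lambda q^k$,
\[
  D_{q,k}(n)\ge\Bigl(\frac1\Lambda\cdot\frac{n}{q^{(k+1)/2}}\Bigr)^{E_q(k)} .
\]
\end{theorem}

\begin{proof}
Put $n_0=\Lambda_2q^k$, and for $n\ge n_0$ define the deficit
\[
  \Delta(n)=\log\frac{n}{\Lambda_2q^{(k+1)/2}}-\frac1E\log D_{q,k}(n).
\]
If $n_0\le n<2n_0$, then $\Delta(n)\le\log(2q^{(k-1)/2})\le k\log q$.

If $n\ge2n_0$, let $n'=\lfloor n/2\rfloor\ge n_0$. Monotonicity and
Lemmas~\ref{lem:quot} and~\ref{lem:ruzsa} give
\[
  \frac1E\log D_{q,k}(n)\ge\log\frac{n'}{\Lambda_2q^{(k+1)/2}}-\frac{\Delta(n')}2 .
\]
Since $n\le4n'$, it follows that $\Delta(n)\le2+\Delta(n')/2$.

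Apply this $h$ times, until the argument lies in $[n_0,2n_0)$. Then $n<2^{h+1}n_0$
and
\[
  \Delta(n)\le4+2^{-h}k\log q .
\]
So $\Delta(n)\le5$ whenever $n\ge2k(\log q)n_0$. The theorem therefore holds for any
$\Lambda\ge32k(\log q)\Lambda_2$. This last quantity is $2^{O(\omega)}$, and
$2^{C\omega}=k^{C\sqrt{k\log q}}$.
\end{proof}

\subsection{Consequences}

\begin{corollary}\label{cor:capacity}
Fix $\epsilon>0$. If $q,k\ge2$, $q^k\to\infty$ and $n\ge q^{(1+\epsilon)k}$, then
\[
  \log_qD_{q,k}(n)=E_q(k)\Bigl(\log_qn-(1+o(1))\frac{k+1}2\Bigr),
\]
uniformly in $n$. In particular, as $n\to\infty$:
\begin{enumerate}
\item[(i)] if $q$ is fixed and $k\sim\alpha\log_qn$ with $0<\alpha<1$, then
$D_{q,k}(n)=n^{(1-\alpha/2+o(1))E_q(k)}$;
\item[(ii)] if $k\ge2$ is fixed and $q=n^{\beta+o(1)}$ with $0<\beta<1/k$, then
$D_{q,k}(n)=n^{(1-\beta(k+1)/2+o(1))E_q(k)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
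Put $x=k\log q$, so $x\to\infty$. The logarithms of the error factors in
Theorems~\ref{thm:upper} and~\ref{thm:lower} are $O(\log x)$ and $O(\sqrt x\log x)$.
Both are $o(x)$. In particular $\Lambda\le q^{\epsilon k}$ eventually, so both
theorems apply.
\end{proof}

\begin{corollary}[{\cite[Conj.~8.1]{np}}]\label{cor:conj}
For fixed $q\ge2$ and $k\ge1$ we have $D_{q,k}(n)=\Theta(n^{E_q(k)})$, with constants
depending on $q$ and $k$.
\end{corollary}

\begin{proof}
For $k\ge2$ combine Theorems~\ref{thm:upper} and~\ref{thm:lower}. For $k=1$ there are
$\binom{n+q-1}{q-1}$ decks.
\end{proof}

\begin{remark}[The range of $n$]
The hypothesis $n\ge\Lambda q^k$ cannot be weakened by more than a factor $q^{o(k)}$.
At $n=\lfloor q^k/\log q\rfloor$, the trivial bound $D_{q,k}(n)\le q^n$ and
\eqref{eq:L} give $D_{q,k}(n)^{1/E}\le4$. At the same $n$, the quantity
$n/(\Lambda q^{(k+1)/2})$ tends to infinity with $q^k$.
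\end{remark}

\section{Conclusion}

For $q,k\ge2$ and $n\ge\Lambda q^k$, the number of $k$-decks is obtained by replacing
$n$ with $n/q^{(k+1)/2}$ in the bound of Nilforoushan and Parvaresh, up to a factor in
the base that is $q^{o(k)}$ as $q^k\to\infty$. This factor is polynomial in $k\log q$
in the upper bound and larger in the lower bound. We do not know whether a polynomial
factor suffices on both sides. Our lower bound also ends with a counting argument, so
it leaves open the design of efficiently encodable codes of this size.

\end{document}
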